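# L-DQN with Inexact Updates: A Sharp Exponential Law for Error Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous quasi-Newton methods L-DQN and DAve-QN average stale points with matrix weights. We ask how far this update can be driven from the minimizer when every iterate carries a small error. For quadratic losses, let $\delta$ be the relative error of the scaled local Hessian estimates, and let $\chi\le\min\{n,d,\kappa\}$ be the total leverage of the workers. We prove that the worst-case amplification under arbitrary delays is $\exp((\frac12+o(1))\delta^2\chi)$ as $\delta\ln\chi\to0$ and $\delta^2\chi\to\infty$. In the same range the error-free method converges linearly, and the synchronous method amplifies errors by only $1+O(\delta)$. Exponential amplification occurs even for ridge regression with exact Hessians and a damped step. When delays are at most $\tau$, the amplification is $O(1+\delta\sqrt\tau)$, and the exponent $1/2$ is optimal.

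**Keywords:** Quasi-Newton Methods · Asynchronous Optimization · Error Propagation

## 1 Introduction

Large learning problems are often split among workers that exchange vectors with a master. Asynchronous methods let the master proceed as soon as one worker reports, so most of its information is out of date. That information is also inexact, because linear systems are solved approximately and messages are rounded.

We study the interaction of these two effects for the problem

$$x^*=\arg\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x).$$

The first-order method DAve-RPG [1] combines the workers' points with scalar weights. DAve-QN [2] and its limited-memory version L-DQN [3] use local Hessian estimates as weights. A scalar average stays in the convex hull of the points, which gives a simple error bound for all delays. A matrix-weighted average can leave the convex hull. This raises a question that [2, 3] do not address: *if each iterate is computed to accuracy $\sigma$, how accurately does the method locate $x^*$?*

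**Contributions.** We determine the worst-case ratio of these two accuracies, including the constant in the exponent. For comparison, the convergence theorem of [3] treats exact updates with $\delta<1/\kappa$, where $\kappa$ is the condition number. With $M=\min\{n,d,\kappa\}\to\infty$, we show that the ratio stays bounded exactly when $\delta=O(M^{-1/2})$, and stays polynomial in $M$ exactly when $\delta=O(\sqrt{\ln M/M})$. From there up to $\delta$ of order $1/\ln M$, it is finite but of size $e^{\Theta(\delta^2M)}$. We also give an explicit lower bound for every dataset, find the optimal power of the maximal delay, and show that quantizing differences of iterates causes no error floor.

**Related work.** The classical theory of asynchronous iterations rests on contraction in a maximum norm [4]. Spiteri, Miellou and El Baz [5] bound floating-point errors through approximate contractions. The closest quantitative result we know is due to Bernstein and Dall'Anese [6, Corollary 1]. For asynchronous coordinate updates of a Euclidean contraction on $\mathbb R^N$ with modulus $q<N^{-1/2}$, they obtain the error floor $\sigma/(1-q\sqrt N)$ in the maximum norm. The corresponding argument for L-DQN stops at $\delta^2\chi\approx1$, which is where the growth found here begins. For linear coordinate updates in arbitrary order, convergence under all admissible schedules is known to be equivalent to bounded response to bounded inputs; see Kozyakin's survey [7]. Our concern is the size of that response.

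Our auxiliary estimates use Łochowski's truncated variation [8], the stopping-time decomposition familiar from jump inequalities [9], and Rademacher–Menshov chaining, whose variational form appears in [10]. The recursive schedule and the matching induction are modeled on pebbling arguments for trees [11].

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_A^2=v^\top Av$, and $a_+=\max\{a,0\}$. The letter $C$ denotes absolute constants whose values may change.

## 2 Algorithm

### 2.1 Preliminaries

Worker $i$ has a *stored point* $z_i$, a *pending point* $p_i$, and a positive definite Hessian estimate $B_i$. The master holds the information computed at $z_i$, while the worker is computing at $p_i$. In DAve-QN the matrices come from BFGS updates, and in L-DQN from limited-memory updates. As in the analysis of [3], we use only the aggregation formula and a bound on the accuracy of the matrices.

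### 2.2 L-DQN with Inexact Updates

At each time $t\ge1$, one worker $i=i_t$ has a *contact* with the master. The variables of the other workers do not change.

**Worker update.** The worker delivers its result, so that $z_i^t=p_i^{t-1}$, together with a new matrix $B_i^t$.

**Master update.** The master computes

$$\hat x^t=\Big(\sum_j B_j^t\Big)^{-1}\sum_j\big[B_j^tz_j^t-\eta\nabla f_j(z_j^t)\big],\qquad x^t=\hat x^t+\xi^t, \tag{1}$$

and returns $p_i^t=x^t$. Here $\eta>0$ is the stepsize and $\xi^t$ is an error. The same formula defines $\hat x^0$. The case $\xi^t=0$ is the iteration analyzed in [3]. Errors in the gradients can also be absorbed into $\xi^t$.

A *run* consists of an initial state, a schedule $(i_t)$, matrices and errors. It starts *from rest* if $z_i^0=p_i^0=x^*$ for all $i$. *Epochs* are successive shortest time intervals in which every worker has at least two contacts.

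## 3 Error Analysis

**Assumption 1.** Each $f_i$ is quadratic, with Hessian $\mu I\preceq A_i\preceq LI$ and $\mu>0$. We set $\kappa=L/\mu$.

**Assumption 2.** There are constants $0<\epsilon_d\le\epsilon_u$ with $\epsilon_dB_i^t\preceq A_i\preceq\epsilon_uB_i^t$ for all $i,t$.

Assumption 2 is the accuracy assumption of [3]. It enters our results through

$$\delta=\max\{|1-\eta\epsilon_d|,\ |1-\eta\epsilon_u|\},$$

and we suppose that $0<\delta<1$. No stepsize makes $\delta$ smaller than $(\epsilon_u-\epsilon_d)/(\epsilon_u+\epsilon_d)$. With exact Hessians, $\delta=|1-\eta|$.

Define

$$A=\sum_iA_i,\qquad W_i=A^{-1/2}A_iA^{-1/2},\qquad c_i=\|W_i\|,\qquad \chi=\sum_ic_i .$$

The *leverage* $c_i$ is the largest share of the curvature that worker $i$ supplies in any direction. Since $\sum_iW_i=I$ and $c_i\le\min\{1,\operatorname{tr}W_i,\kappa/n\}$, we have $1\le\chi\le\min\{n,d,\kappa\}$.

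The **gain** $\Gamma$ of a problem is the supremum of $\|x^t-x^*\|_A$ over all times and all runs from rest that satisfy Assumption 2 and have $\|\xi^t\|_A\le1$. We write $\Gamma_\tau$ for the same supremum over schedules in which every worker has a contact in every $\tau$ consecutive steps. The size of the state is measured by

$$R_t^2=\sum_i\big(\|z_i^t-x^*\|_{A_i}^2+\|p_i^t-x^*\|_{A_i}^2\big).$$

Two simple cases provide a baseline. If all workers use the same point, inequality (5) below gives a gain of $1+O(\delta)$. If all $B_i^t$ are multiples of the identity, then $\|\hat x^t-x^*\|\le\delta\max_i\|z_i^t-x^*\|$, so the Euclidean gain is at most $1/(1-\delta)$ for all delays. Large gains therefore need both asynchrony and matrix weights. The proofs of the following theorems are in the appendix.

**Theorem 1.** *There are absolute constants $\zeta_0,C>0$ with the following property. Suppose that Assumptions 1–2 hold, $0<\zeta\le\zeta_0$, and $\delta\ln(2\chi)\le\zeta^2$. Then*

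$$\Gamma\le\frac C\zeta\exp\Big(\big(\tfrac12+C\zeta\big)\delta^2\chi\Big),\qquad \Gamma_\tau\le1+C\delta\sqrt\tau. \tag{2}$$

*Moreover, for any initial state and any errors with $\|\xi^t\|_A\le\sigma$, once $k$ epochs are complete,*

$$\|x^t-x^*\|_A\le2^{-k}R_0+\Gamma\sigma. \tag{3}$$

The next bound holds for every problem and every $\delta\in(0,1)$. For $S=\{i_1<\dots<i_k\}$, write $W_S=W_{i_1}\cdots W_{i_k}$, with $W_\emptyset=I$.

**Theorem 2.** *For every unit vector $r$,*

$$\Gamma\ \ge\sum_{S\subseteq\{1,\dots,n\}}\delta^{|S|}\,\|W_S\,r\|. \tag{4}$$

*An error of at least this size recurs infinitely often in a run with a periodic schedule involving all workers and with constant matrices $B_i=A_i/\epsilon_*$, where $\epsilon_*\in\{\epsilon_d,\epsilon_u\}$.*

If $r$ is a common eigenvector of the $W_i$, the sum in (4) is at most $e^\delta$. For noncommuting Hessians it can be far larger.

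**Theorem 3.**

*(a) For every $\delta\in(0,1)$ and $X>1$,*

$$\sup_{\text{problems with }\chi\le X}\Gamma\ \ge\ \exp\Big(\frac{\delta^2(X-1)}{2(1+\delta^2)}\Big).$$

*(b) For every $\delta\in(0,1)$ and $M\ge1$, there is a ridge regression problem with one sample per worker and $n,d,\kappa\le M$ for which $\Gamma\ge\frac18\,2^{\delta^2M/144}$.*

*(c) For every $\alpha<1/2$, there are arbitrarily large $\tau$, with corresponding problems and values of $\delta$ satisfying the hypotheses of Theorem 1, such that $\Gamma_\tau\ge\tau^\alpha$.*

We may take $\zeta_0$ so small that $C\zeta_0\le1/2$. Applying Theorem 1 with $\zeta=\max\{\sqrt{\delta\ln(2X)},\,1/(\delta^2X)\}$, and then with $\zeta=\zeta_0$, answers our question.

**Corollary.** *As $\delta\ln X\to0$ and $\delta^2X\to\infty$,*

$$\sup_{\chi\le X}\Gamma=\exp\Big(\big(\tfrac12+o(1)\big)\delta^2X\Big).$$

*Let $\Gamma^*$ be the supremum of the gain over problems with at most $n$ workers, dimension at most $d$ and condition number at most $\kappa$. If $M=\min\{n,d,\kappa\}$ and $\delta\ln(2M)\le\zeta_0^2$, then*

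$$\tfrac18\,2^{\delta^2M/144}\le\Gamma^*\le Ce^{\delta^2M}.$$

For example, at $\delta=M^{-1/4}$ with $M$ large, the initial-error term in (3) halves in every epoch, while the gain can be $e^{\Theta(\sqrt M)}$. A fast rate per epoch thus does not imply a small error floor.

**Nonquadratic losses.** Suppose the $f_i$ are twice continuously differentiable, and define $\Gamma$ and Assumption 2 using $A_i=\nabla^2f_i(x^*)\succ0$. If $\Gamma<\infty$, the worst error from rest is $(\Gamma+o(1))\sigma$ as $\sigma\to0$. To see this, fix $\nu>0$. While the iterates stay within $(1+\nu)\Gamma\sigma$ of $x^*$, the Taylor remainders add $o(\sigma)$ to $\xi^t$, uniformly in $t$. For small $\sigma$ the effective errors are at most $(1+\nu)\sigma$, so the next iterate obeys the same bound. The reverse inequality follows by scaling the errors of a fixed finite run.

## 4 Examples

**Gaussian data.** Large gains do not require specially designed features.

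**Proposition 1.** *Let $A_i=\lambda I+a_ia_i^\top$, with $\lambda>0$ and independent $a_i\sim\mathcal N(0,I_d)$. Fix $d$, $\lambda$, $\delta$ and any number*

$$G<\exp\Big(\frac{2\delta\sqrt d}{\pi(1+\lambda)}\Big).$$

*Then $\mathbb P(\Gamma>G)\to1$ as $n\to\infty$.*

Take exact Hessians with $d=3072$, $\lambda=0.1$ and $\eta=0.6$. Each of these values appears in the experiments of [3]. The limiting bound exceeds $3\cdot10^5$, whereas the synchronous gain is $5/3$.

**Quantized differences.** The master can avoid a quantization floor by sending an approximation of $\hat x^t-p_i^{t-1}$, which the worker adds to the point it already has.

**Proposition 2.** *Under the hypotheses of Theorem 1, suppose that $\|\xi^t\|_{A_i}\le\frac1{10}\|\hat x^t-p_i^{t-1}\|_{A_i}$ for $i=i_t$ and all $t$. Then $\|\hat x^t-x^*\|_A\le2^{-k}R_0$ once $k$ epochs are complete.*

A Euclidean relative accuracy of $1/(10\sqrt\kappa)$ is sufficient for this condition.

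**Scope.** The lower bounds use adversarial errors and long delays, and do not predict typical rounding behavior. They hold for exact Hessians, which BFGS updates leave unchanged on quadratics. We do not claim that the particular limited-memory rule of [3] generates these matrices. The instances attaining the constant $1/2$ have very large dimension, and the constants in Theorem 1 are not optimized.

## 5 Conclusion

Asynchronous averaging with matrix weights can converge quickly and still be exponentially sensitive to persistent errors. For quadratic losses with $\delta\ln\chi$ small, the exponent is $\delta^2\chi/2$ to leading order. Bounded delays reduce the gain to at most a square root of the delay, and difference quantization removes the quantization floor. A bound for nonquadratic losses and errors of arbitrary size remains open.

# Appendix

We use the coordinates $A^{1/2}(x-x^*)$ throughout. The minimizer is then $0$ and the Hessians are $W_i$. Put $\|v\|_i=\|W_i^{1/2}v\|$. Since $\sum_iW_i=I$,

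$$\sum_i\|v\|_i^2=\|v\|^2,\qquad \|v\|_i^2\le c_i\|v\|^2,\qquad \Big\|\sum_iW_i^{1/2}w_i\Big\|^2\le\sum_i\|w_i\|^2.$$

Let $H_i^t=\eta^{-1}A^{-1/2}B_i^tA^{-1/2}$. Assumption 2 gives $W_i/(1+\delta)\preceq H_i^t\preceq W_i/(1-\delta)$. Hence

$$H_i^t-W_i=W_i^{1/2}E_i^tW_i^{1/2},\qquad\|E_i^t\|\le\delta':=\delta/(1-\delta).$$

Set $Z_t^2=\sum_i\|z_i^t\|_i^2$ and $\rho=(1+\delta)\delta'$. Because $\sum_i\nabla f_i(x^*)=0$, formula (1) yields

$$\hat x^t=\Big(\sum_iH_i^t\Big)^{-1}\sum_i(H_i^t-W_i)z_i^t,\qquad\|\hat x^t\|\le\rho Z_t. \tag{5}$$

Once the schedule and matrices of a run are fixed, its points depend linearly on the initial state and the errors.

## A Proof of Theorem 1

We first show that the initial state has little influence on later iterates, whatever the schedule. We then bound the influence of the errors by induction on leverage. Write $\ell=\ln(2\chi)$.

### A.1 A seminorm on paths

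For a finite sequence of vectors $y=(y^t)$, define

$$V_\lambda(y)=\max_{t_0<t_1<\cdots}\sum_l\big(\|y^{t_l}-y^{t_{l-1}}\|-\lambda\big)_+,\qquad[y]^2=\int_0^\infty V_\lambda(y)\,d\lambda.$$

We need three properties.

**(P1)** We have $V_{\lambda+\lambda'}(y+y')\le V_\lambda(y)+V_{\lambda'}(y')$. It follows that $[y+y']^2\le[y]^2/s+[y']^2/(1-s)$ for $0<s<1$, and so $[y+y']\le[y]+[y']$.

**(P2)** Every partition satisfies $\sum_l\|y^{t_l}-y^{t_{l-1}}\|^2\le2[y]^2$, because $\int_0^\infty(a-\lambda)_+d\lambda=a^2/2$.

**(P3)** If $y$ is constant on consecutive blocks with values $v_1,v_2,\dots$, then $[y]^2\le2\sum_a\|v_a\|^2$. Indeed, a partition enters and leaves each block at most once, so $V_\lambda(y)\le2\sum_a(\|v_a\|-\lambda/2)_+$.

**Lemma 1.** *For all finite sequences $w_1,\dots,w_n$ and $y$,*

$$\Big[\sum_iW_i^{1/2}w_i\Big]^2\le C\ell\sum_i[w_i]^2,\qquad\sum_i[W_i^{1/2}y]^2\le C\ell\,[y]^2.$$

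*Proof.* Fix $\lambda>0$, and put $\alpha_i=\frac\lambda2\sqrt{c_i/\chi}$ and $\gamma_i=\lambda\sqrt{c_i}$. Consider the increments of the $w_i$ over one time interval, with lengths $a_i$. Split each into three parallel pieces, of lengths

$$\min\{a_i,\alpha_i\},\qquad m_i=(\min\{a_i,\gamma_i\}-\alpha_i)_+,\qquad(a_i-\gamma_i)_+.$$

In the increment of $\sum_iW_i^{1/2}w_i$, the first pieces contribute at most $(\sum_i\alpha_i^2)^{1/2}=\lambda/2$. The second contribute at most $(\sum_im_i^2)^{1/2}\le\lambda/2+\sum_im_i^2/(2\lambda)$. The third contribute at most $\sum_i\sqrt{c_i}(a_i-\gamma_i)_+$. Since $m_i^2\le2\int_{\alpha_i}^{\gamma_i}(a_i-u)_+du$, summing over a partition gives

$$V_\lambda\Big(\sum_iW_i^{1/2}w_i\Big)\le\sum_i\Big(\frac1\lambda\int_{\alpha_i}^{\gamma_i}V_u(w_i)\,du+\sqrt{c_i}\,V_{\gamma_i}(w_i)\Big).$$

Integration in $\lambda$ proves the first inequality, with constant $1+\ln(2\sqrt\chi)$.

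For the second inequality, assume $y^0=0$. For $k\in\mathbb Z$, define a sequence $y_k$ with $y_k^0=0$ as follows. Set $y_k^t=y^t$ if $\|y^t-y_k^{t-1}\|>2^k$, and $y_k^t=y_k^{t-1}$ otherwise. Then $\|y^t-y_k^t\|\le2^k$.

The $N_k$ jumps of $y_k$ are successive increments of $y$, each longer than $2^k$. Thus $2^kN_k\le V_0(y_k)\le2V_{2^{k-1}}(y)$. As $V_\lambda$ decreases in $\lambda$,

$$\sum_k4^kN_k\le\sum_k2^kV_0(y_k)\le8[y]^2. \tag{6}$$

The sequence $D_k=y_k-y_{k+1}$ starts at zero, has values of norm at most $3\cdot2^k$, and changes at most $N_k+N_{k+1}$ times. By (P3),

$$\sum_{k,i}[W_i^{1/2}D_k]^2\le18\sum_k4^k(N_k+N_{k+1})\le180[y]^2. \tag{7}$$

Let $q=\lceil\log_2(2\chi)\rceil$. Given $i$ and $\lambda$, choose $k$ with $2^{k+2}\sqrt{c_i}\le\lambda<2^{k+3}\sqrt{c_i}$. Then $V_{\lambda/2}(W_i^{1/2}(y-y_k))=0$, and (P1) gives

$$V_\lambda(W_i^{1/2}y)\le\sum_{l=k}^{k+q-1}V_{\lambda/(2q)}(W_i^{1/2}D_l)+\sqrt{c_i}\,V_0(y_{k+q}).$$

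Extend the sum to all $l\in\mathbb Z$, integrate in $\lambda$, and sum over $i$. By (6) and (7),

$$\sum_i[W_i^{1/2}y]^2\le360q[y]^2+\chi\sum_k2^{k+2}V_0(y_{k+q})\le(360q+16)[y]^2.\qquad\blacksquare$$

### A.2 The influence of the initial state

For a run of length $T$, define

$$\Xi^2=\sum_{t=1}^T\|\xi^t\|_{i_t}^2,\qquad Q_i=\|\hat x^0\|_i+\sqrt2\,[W_i^{1/2}\hat x],\qquad Q^2=\sum_iQ_i^2.$$

By (P2), $\max_t\|\hat x^t\|_i\le Q_i$. In particular, $\|\hat x^t\|\le Q$.

**Lemma 2.** *There is an absolute constant $C_1$ such that, if $\theta:=C_1\delta\ell\le1/5$, every finite run satisfies $Q\le\theta(R_0+\Xi)$.*

*Proof.* Taking $C_1$ large ensures $\delta\le1/2$. Rearranging (5) gives

$$\hat x^t=\sum_iW_i^{1/2}w_i^t,\qquad w_i^t=E_i^tW_i^{1/2}(z_i^t-\hat x^t).$$

Fix $i$. Let $r(t)$ be the time of its second-to-last contact up to time $t$, with $r(t)=0$ if it has had fewer than two. Then $z_i^t=\hat x^{r(t)}+e_i^t$, where $e_i^t$ changes only at contacts of $i$. Its successive values are $z_i^0-\hat x^0$, then $p_i^0-\hat x^0$, and then the errors sent to $i$.

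With $y=W_i^{1/2}\hat x$, split $w_i=u_i+v_i$, where

$$u_i^t=E_i^t(y^{r(t)}-y^t),\qquad v_i^t=E_i^tW_i^{1/2}e_i^t.$$

Property (P3) and $\|\hat x^0\|\le\rho R_0$ give $\sum_i[v_i]^2\le C\delta^2(R_0^2+\Xi^2)$.

To bound $[u_i]$, take a partition and consider a cell $(s,t]$. If it contains no contact of $i$, the increment of $u_i$ is at most $\delta'\|y^t-y^s\|$. Otherwise it is at most

$$\delta'\big(\|y^t-y^{r(t)}\|+\|y^s-y^{r(s)}\|\big).$$

Whenever $(t,t']$ contains two contacts of $i$, we have $r(t')>t$. Number the cells that contain a contact. The intervals $[r(t),t]$ at the right endpoints of the odd-numbered cells are then disjoint. The same holds for the even-numbered cells, and for the left endpoints of each class. These four families give

$$V_\lambda(u_i)\le\delta'V_{\lambda/\delta'}(y)+4\delta'V_{\lambda/(2\delta')}(y),$$

and therefore $[u_i]\le3\delta'[y]$.

Let $P^2=\sum_i[W_i^{1/2}\hat x]^2$, which is finite. The two parts of Lemma 1 yield

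$$P^2\le C\ell[\hat x]^2\le C\ell^2\sum_i[w_i]^2\le C\delta^2\ell^2(P^2+R_0^2+\Xi^2).$$

For $C_1$ large, the term in $P^2$ on the right can be absorbed, so $P\le C\delta\ell(R_0+\Xi)$. Finally, $Q\le\rho R_0+\sqrt2P$. $\blacksquare$

Choose $\zeta_0$ small enough that $\theta\le1/5$. If every worker has two contacts in a run, each final stored or pending point equals $\hat x^t+\xi^t$, and the times $t$ are distinct. Hence

$$R_T\le\sqrt2\,Q+\Xi\le\sqrt2\,\theta(R_0+\Xi)+\Xi. \tag{8}$$

Without errors, $R$ therefore halves in each epoch, and $\|\hat x^t\|\le2^{-k}R_0$ after $k$ epochs. Adding the run from rest with the given errors proves (3).

For the bound on $\Gamma_\tau$, divide a run from rest into windows of $2\tau$ steps. Each window has $\Xi\le\sqrt{2\tau}$. By (8) and induction, $R\le3\sqrt{2\tau}$ at the start of each window. Inside a window, $Z_t\le R+Q+\Xi\le5\sqrt{2\tau}$. Now (5) gives $\Gamma_\tau\le1+5\rho\sqrt{2\tau}$.

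### A.3 Induction on leverage

Call a worker *active* in a run if it has at least two contacts. In a run from rest, only active workers can have nonzero stored points.

Fix a horizon $T_0$. Let $g(c)$ be the supremum of $Z_T$ over runs from rest of length $T\le T_0$, with errors of norm at most one, whose active workers have total leverage at most $c$. It is finite by (5) and the finite horizon. Set $g(c)=0$ for $c\le0$.

**Lemma 3.** *For all $c,\Delta>0$,*

$$g(c)^2\le(\Delta+1)\big(1+\rho g(c)\big)^2+\big(g(c-\Delta)+\sqrt2\,\theta g(c)\big)^2. \tag{9}$$

*Proof.* Take a run admitted in the definition of $g(c)$. Each active worker has $z_i^T=x^{r_i}$, where $r_i$ is the time of its second-to-last contact. Order these workers by increasing $r_i$. Let $O$ be the shortest initial segment with total leverage at least $\Delta$, or all of them if there is no such segment. Let $Y$ be the remaining active workers.

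Since $c_i\le1$, the leverage of $O$ is at most $\Delta+1$. Every prefix of the run is also admitted, so $\|x^t\|\le1+\rho g(c)$ at all times. Thus

$$\sum_{i\in O}\|z_i^T\|_i^2\le(\Delta+1)(1+\rho g(c))^2.$$

Suppose $Y\ne\emptyset$, and put $s=\max_{i\in O}r_i$. The workers with at least two contacts in $(s,T]$ are exactly those in $Y$. Their total leverage is at most $c-\Delta$.

By linearity, the run on $(s,T]$ is the sum of a run from rest with the given errors and an error-free run from the state at time $s$. The first ends with $Z\le g(c-\Delta)$.

For the second, let $J$ be the set of workers with a contact in $(s,T]$. Pending points outside $J$ are never delivered, so we may replace them by zero. We claim that

$$\sum_{i\in J}\|p_i^s\|_i^2\le g(c)^2.$$

Indeed, follow the original run until time $s$, and then contact each member of $J$ once. This run has length at most $T$ and gives no worker more contacts than the original run, so it is admitted. It ends with $z_i=p_i^s$ for $i\in J$, which proves the claim.

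Since also $Z_s\le g(c)$, the error-free run starts with $R\le\sqrt2g(c)$. Its final stored points on $Y$ are among its own iterates. By Lemma 2, they satisfy $(\sum_{i\in Y}\|z_i\|_i^2)^{1/2}\le\sqrt2\theta g(c)$. Adding the two runs gives

$$\Big(\sum_{i\in Y}\|z_i^T\|_i^2\Big)^{1/2}\le g(c-\Delta)+\sqrt2\,\theta g(c).$$

Combine the bounds for $O$ and $Y$ and take the supremum. $\blacksquare$

Choose $\Delta=\zeta/\delta^2$, and put $u(c)=\rho g(c)$. Both $\delta$ and $\theta$ are $O(\zeta^2)$, so $a:=(\Delta+1)\rho^2=\zeta(1+O(\zeta^2))$. If $u(c)\ge1/\zeta$, then $1+u(c)\le(1+\zeta)u(c)$. For $\zeta_0$ small, (9) then implies

$$u(c-\Delta)\ge\Big(\sqrt{1-a(1+\zeta)^2}-\sqrt2\,\theta\Big)u(c)\ge e^{-\zeta/2-C\zeta^2}u(c).$$

In all cases, therefore,

$$u(c)\le\max\big\{1/\zeta,\ e^{\zeta/2+C\zeta^2}u(c-\Delta)\big\}.$$

Apply this $\lceil\chi/\Delta\rceil\le1+\delta^2\chi/\zeta$ times, starting from $c=\chi$, to get

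$$u(\chi)\le\zeta^{-1}\exp\big((\tfrac12+C\zeta)(\delta^2\chi+\zeta)\big).$$

This bound does not depend on $T_0$, and $\|x^t\|\le1+u(\chi)$ for $t\le T_0$. The first inequality in (2) follows. $\blacksquare$

## B Proof of Theorem 2

Choose $\epsilon_*\in\{\epsilon_d,\epsilon_u\}$ so that $\beta=1-\eta\epsilon_*$ has $|\beta|=\delta$, and take $B_i=A_i/\epsilon_*$. Then

$$\hat x=\beta\sum_iW_iz_i.$$

All errors below have norm at most one.

**Lemma 4 (erasing).** *Suppose $z_i=0$ for all $i\notin J$. Then finitely many contacts of workers in $J$, with suitable errors, make all stored and pending points in $J$ zero.*

*Proof.* The quadratic form

$$\Psi(z)=\sum_{i\in J}\|z_i\|_i^2-\beta\Big\|\sum_{i\in J}W_iz_i\Big\|^2\ge(1-\delta)\sum_{i\in J}\|z_i\|_i^2$$

is positive definite. Contact one worker $i$ repeatedly, without errors. Since $\|\beta W_i\|<1$, both $z_i$ and $p_i$ converge to the solution of $z_i=\beta\sum_lW_lz_l$. This solution minimizes $\Psi$ in the block $z_i$.

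Cyclic exact block minimization of a positive definite quadratic form converges to zero, by the classical convergence theorem for block Gauss–Seidel. Approximate finitely many such minimizations by finitely many contacts. We reach a state with

$$\sum_{i\in J}\big(\|z_i\|_i^2+\|p_i\|_i^2\big)\le1. \tag{10}$$

Now sweep through $J$ twice with $\xi=-\hat x$. Every stored point during these sweeps is either zero or one of the points in (10), so $\|\xi\|\le\delta$. All returned points are zero, and the two sweeps erase the state on $J$. $\blacksquare$

Call $u$ *loadable for $j$* if some finite sequence of contacts of workers $1,\dots,j$, with suitable errors, leads from rest to the state with $p_j=u$ and all other points zero. The same sequence works when workers above $j$ have nonzero pending points, and it leaves those points unchanged.

Suppose that $J\subseteq\{1,\dots,j-1\}$, that $u_i$ is loadable for each $i\in J$, and that $\|\xi\|\le1$. Then

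$$\xi+\beta\sum_{i\in J}W_iu_i\quad\text{is loadable for }j. \tag{11}$$

The following four steps load it.

1. Load the $u_i$ in decreasing order of $i$.
2. Contact each $i\in J$ once, so that $z_i=u_i$.
3. Contact $j$ with error $\xi$. It delivers zero and receives the vector in (11).
4. Erase $J$ by Lemma 4.

Let $\mathbb B$ be the closed unit ball, and define the Minkowski sums

$$\mathcal L_j=\mathbb B+\beta\sum_{i<j}W_i\mathcal L_i,\qquad1\le j\le n+1.$$

By (11), every point of $\mathcal L_j$ is loadable for $j\le n$. Every point of $\mathcal L_{n+1}$ occurs as an iterate: perform steps 1 and 2 for all workers and add $\xi$ at the last contact.

These sets are compact and symmetric. Their support functions satisfy

$$h_j(r)=\|r\|+\delta\sum_{i<j}h_i(W_ir).$$

By induction, $h_{n+1}(r)$ is the sum in (4). Hence some iterate has at least this norm. Erasing all workers and repeating the run gives the periodic schedule. $\blacksquare$

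## C Proof of Theorem 3

**Part (a).** For large $N$, set

$$b^2=\frac{X-1}{N(1+\delta^2)},\qquad\omega=\delta b(1-b),\qquad\phi=\sqrt{1+\omega^2},\qquad a_k=\omega\phi^{-k},$$

where $0<b<1$. Then $\sum_{k\ge1}a_k^2=1$.

Take an orthonormal basis $(e_S)$ indexed by the subsets of $\{1,\dots,N\}$, and put $\min\emptyset=N+1$. For nonempty $S$, let $S'=S\setminus\{\min S\}$ and

$$v_S=b\,e_S+(1-b)\,a_{\min S'-\min S}\,e_{S'}.$$

The matrix with columns $v_S$ has the form $bF_1+(1-b)F_2$. Here $F_1$ has orthonormal columns, and $F_2F_2^\top$ is diagonal with finite partial sums of $\sum_ka_k^2$ as entries. Thus $\|F_2\|<1$ and $\sum_Sv_Sv_S^\top\prec I$.

For fixed $j$, the vectors $v_S$ with $\min S=j$ have disjoint supports and squared norms less than $b^2(1+\delta^2)$. For small $\nu>0$, define

$$A_j=\nu I+\sum_{\min S=j}v_Sv_S^\top\quad(j\le N),\qquad A_{N+1}=I-\sum_{j\le N}A_j.$$

These matrices are positive definite, they sum to $I$, and $\chi\le Nb^2(1+\delta^2)+1=X$.

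The matrices $A_1,\dots,A_N$ have nonnegative entries. For $S=\{j_1<\dots<j_k\}$, with $j_{k+1}=N+1$, we therefore have

$$\delta^ke_S^\top W_Se_\emptyset\ge\prod_{l=1}^k\delta b(1-b)\,a_{j_{l+1}-j_l}\ge\omega^{2k}\phi^{-N}.$$

Theorem 2 gives $\Gamma\ge(1+\omega^2)^N\phi^{-N}=(1+\omega^2)^{N/2}$. As $N\to\infty$, we have $N\omega^2\to\delta^2(X-1)/(1+\delta^2)$. This proves (a).

**Part (b).** Let $N$ be a power of two and $K\ge1$. Take mutually orthogonal copies $U_0,\dots,U_K$ of $\mathbb R^N$, and identify $U_{K+1}$ with $U_0$. In $U_k$, let $e_{k,a}$ be the standard basis and $h_{k,a}$ the normalized Hadamard basis, so that $|e_{k,a}^\top h_{k,a'}|=N^{-1/2}$.

For $1\le k\le K+1$, group $k$ consists of $2N$ workers with feature vectors

$$v=(h_{k-1,a}\pm e_{k,a})/\sqrt2,\qquad1\le a\le N.$$

Number the $n=2N(K+1)$ workers group by group, and put $A_j=\frac13(n^{-1}I+v_jv_j^\top)$. Each group is an orthonormal basis of $U_{k-1}\oplus U_k$, so $\sum_jv_jv_j^\top=2I$. Hence $A=I$, $d=n/2$ and $\kappa=n+1$.

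Take $r=h_{K,1}$, and choose one worker $j_k$ from each group $k\le K$. By downward induction on $k$, the vector $A_{j_k}\cdots A_{j_K}r$ lies in $U_{k-1}\oplus\dots\oplus U_K$, and its component in $U_{k-1}$ is

$$\pm(6\sqrt N)^{-(K+1-k)}h_{k-1,a}$$

for some $a$. Indeed, the preceding vector has no component in $U_{k-1}$. Only the rank-one term of $A_{j_k}$ creates one, with factor $\frac13\cdot\frac1{\sqrt2}\cdot\frac1{\sqrt{2N}}$.

There are $(2N)^K$ choices of workers, so (4) gives

$$\Gamma\ge(\delta\sqrt N/3)^K. \tag{12}$$

Choose $N$ with $36/\delta^2\le N<72/\delta^2$, and let $K=\lfloor(M-1)/(2N)\rfloor-1$. Then $K\ge\delta^2M/144-3$. If $K\ge1$, we have $n,d,\kappa\le M$ and $\Gamma\ge2^K$. If $K<1$, the claim follows from $\Gamma\ge1$ for a problem with $n=d=\kappa=1$.

**Part (c).** Use the same problem with $K$ fixed, $N\to\infty$ and $\delta=\zeta_0^2/\ln(2n)$. To obtain (12), it suffices to load workers of group 1 directly by an error, to load workers of group $k\ge2$ by (11) with $J$ equal to group $k-1$, and finally to deliver group $K$. The support function of this restricted construction contains all the terms counted in (12).

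Erasing is now fast. By Theorem 1, all iterates have norm at most $Ce^n$. Apply Lemma 2 with the pending points outside $J$ replaced by zero. It shows that two error-free sweeps through $J$ divide the left side of (10) by at least four. Thus each erasure takes $O(n^2)$ contacts.

The loading times satisfy $T_1=1$ and $T_k\le2NT_{k-1}+O(n^2)$. The whole run, followed by an erasure of all workers, therefore has length at most $\tau:=\lceil Cn^2(2N)^K\rceil$. Repeating it periodically gives $\Gamma_\tau\ge(\delta\sqrt N/3)^K$, and hence

$$\liminf_{N\to\infty}\frac{\ln\Gamma_\tau}{\ln\tau}\ge\frac K{2(K+2)}.$$

For large $K$ this exceeds $\alpha$. $\blacksquare$

## D Proofs of the Propositions

**Proposition 1.** Put $M_i=A_i/(1+\lambda)$, take $r=e_1$, and let $m=\mathbb E\|M_1r\|$. Independence and rotation invariance give $\mathbb E\|M_Sr\|=m^{|S|}$ for the ordered products $M_S$. For fixed $k$,

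$$n^{-k}\sum_{|S|=k}\|M_Sr\|\longrightarrow m^k/k!$$

in probability. Indeed, terms with disjoint index sets are independent, so the variance is $O(1/n)$.

We have $nW_i=T_nM_iT_n$, where $T_n=(n^{-1}\sum_iM_i)^{-1/2}\to I$ almost surely. Replacing $M_i$ by $nW_i$ changes the displayed sum by at most $o(1)(n^{-1}\sum_i\|M_i\|)^k=o(1)$. Keeping finitely many values of $k$ in (4), we obtain $\mathbb P(\Gamma>G)\to1$ for every $G<e^{\delta m}$.

Finally, write $a_1=(g_1,\dots,g_d)$. Then

$$\|\lambda e_1+g_1a_1\|\ge|g_1|\,\|a_1\|\ge d^{-1/2}\sum_l|g_1||g_l|.$$

Each summand has expectation at least $2/\pi$. Hence $m\ge2\sqrt d/(\pi(1+\lambda))$. $\blacksquare$

**Proposition 2.** Consider a finite run, and let $t_1<t_2<\cdots$ be the contacts of worker $i$. The difference transmitted at $t_1$ is $(\hat x^{t_1}-\hat x^0)+\hat x^0-p_i^0$. For $k\ge2$, the difference transmitted at $t_k$ is $(\hat x^{t_k}-\hat x^{t_{k-1}})-\xi^{t_{k-1}}$.

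By (P2), the triangle inequality and Lemma 2,

$$\Xi\le\tfrac1{10}(Q+R_0+\Xi)\le\tfrac3{25}(R_0+\Xi).$$

Thus $\Xi\le R_0/7$ and $Q\le8R_0/35$. Over one epoch, (8) gives

$$R_T\le\Big(\frac{8\sqrt2}{35}+\frac17\Big)R_0<\frac{R_0}2.$$

Iterate over the epochs, and apply $\|\hat x^t\|\le Q$ to the run that starts at the end of the $k$-th epoch. $\blacksquare$
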